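# Follow the Perturbed Leader with Random Optimism: Constant Regret in General-Sum Nonconvex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in general-sum games with nonconvex losses, where the players rely on a perturbed best response oracle. Suggala and Netrapalli showed that, in smooth two-player zero-sum games, optimistic Follow the Perturbed Leader (FTPL) keeps the *sum* of the two regrets logarithmic. We give a variant under which the regret of *every* player stays *bounded over an infinite horizon*, in every smooth game with any number of players, using the same oracle. With a coordinatewise trigonometric perturbation in place of the linear one, smoothness can be dropped and the result holds for all Lipschitz games. With $m$ parallel oracle calls per round, the regret after $T$ rounds is $O(1+\sqrt{T/m})$, up to factors polynomial in the dimension and the number of players. This trade-off is optimal for players who mix over oracle answers. The results follow from a theorem about a single learner. On any loss sequence of total squared variation $V$, our algorithm has regret $O(\sqrt{1+V})$, while its own total squared movement is only $O(\log(2+V))$.

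## 1 Introduction

This paper is about repeated games in which each player chooses a point of $\mathbb R^d$ and suffers a loss that need not be convex in that point. Such games arise whenever several parametric models are trained against one another. If each player has regret at most $R$ after $T$ rounds, the average play is an $R/T$-approximate coarse correlated equilibrium. We ask how small $R$ can be when the players' main tool is an offline optimizer.

FTPL is the standard way to turn an optimizer into a learner [13]. For Lipschitz nonconvex losses it has regret $O(\sqrt T)$ [18], which is optimal against an adversary. Other learners are more predictable than an adversary, and Suggala and Netrapalli [19] exploited this with Optimistic FTPL (OFTPL). Their algorithm solves smooth nonconvex-nonconcave zero-sum games at rate $\tilde O(1/T)$, with $O(T)$ parallel oracle calls per round. Their proof bounds the sum of the regrets. In a general-sum game this is not enough, because one player's negative regret can hide another's positive regret.

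For finite games, a long line of work has brought individual regret down from $T^{1/4}$ [20] to polylogarithmic [5] and recently to a constant [14]. Those algorithms keep a weight for every action. Applied to a continuous game they need a grid of size exponential in $d$, and the grid must be refined as $T$ grows. With an optimization oracle, the best individual bound we know of is $\tilde O(T^{1/4})$ for smooth games, obtained by combining [19] with the argument of [20]. Without smoothness we know of nothing better than $O(\sqrt T)$, even for zero-sum games.

We obtain constant regret in both settings (Theorems 5.1 and 5.2). The players do not need to know the horizon, the smoothness constant or the number of opponents. Each of them keeps an $O(\sqrt T)$ guarantee if the others behave arbitrarily. Proposition 5.3 shows that the number of oracle calls is essentially the smallest possible.

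Our algorithm changes OFTPL in two ways. It gives the guess of the next loss a random, heavy-tailed weight, which can be much larger than the weight of a past loss. It then measures what this exaggerated guess earns, and spends the earnings on more noise. Theorem 4.1 shows that the resulting learner has the usual variation-dependent regret and hardly moves. In a game, small movement of the opponents means small variation of the losses, and constant regret follows.

## 2 Preliminaries and Background Material

**Online Learning.** In round $t$ the learner picks a distribution $P_t$ on a compact set $\mathcal X$ and then observes a loss $f_t:\mathcal X\to\mathbb R$. Its regret is $\sum_{t\le T}f_t(P_t)-\min_x\sum_{t\le T}f_t(x)$, where $f(P)=\mathbb E_{x\sim P}f(x)$. The learner can evaluate observed losses. It also has a *perturbed best response oracle*, which minimizes $F-\sigma$ for a nonnegative combination $F$ of observed losses and a perturbation $\sigma$. In a game, $F$ is a multiple of the loss against a mixture of past opponent actions. Without perturbations, such oracles do not give efficient learning [10]. With linear perturbations they do [1, 18].

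**Fast Learning in Games.** Optimism gives fast rates in zero-sum games [16]. For general-sum games, in addition to [5, 14, 20], logarithmic regret is known for convex games [8] and for Optimistic Hedge [9]. The last paper also discusses other recent work on finite games. Chakrabarti et al. [4] use best response oracles in polyhedral games. Cai et al. [3] study nonconcave games with restricted, mostly local, deviations. Our comparator is the globally best fixed action.

**Related Techniques.** Taking the optimistic step larger than the update step was proposed by Hsieh et al. [11, 12] to cope with noisy feedback. Slowing down a player whose regret has become negative is the idea of Cautious Optimism [17], which gives $O(\log T)$ regret. Tuning a learning rate by the errors actually incurred comes from AdaHedge [6], and perturbing through features of the action appears in [7]. We borrow all four ideas. What we add is the random weight on the guess and the movement bound that it yields.

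**Notation.** Throughout, $(\mathcal X,\rho)$ is a compact metric space of diameter at most $1$. We write $\mathcal F$ for its Lipschitz functions, $\|f\|$ for the Lipschitz seminorm, and $\langle P,f\rangle=f(P)$. The dual metric is
$$\gamma(P,Q)=\sup_{\|f\|\le1}\langle P-Q,f\rangle .$$
Note that $\operatorname{osc}f:=\max f-\min f\le\|f\|$, and that $\gamma$ is at most the total variation distance. We put $f_{1:t}=f_1+\dots+f_t$ and $f_0=0$. In formal statements and proofs, $O(\cdot)$ hides only universal constants.

## 3 Stable Perturbations and their Dual View

Let $\sigma$ be a random continuous function on $\mathcal X$. Following [19], we write $x(F,\sigma)$ for the minimizer of $F-\sigma$ and $\nabla\Phi(F)$ for its law.

**Definition 3.1 (Admissibility).** Let $W\ge3$. The perturbation $\sigma$ is *$W$-admissible* if $\mathbb E\operatorname{osc}\sigma\le W$, the point $x(F,\sigma)$ is almost surely unique for each $F\in\mathcal F$, and for all $F,F'\in\mathcal F$ and $\kappa>0$,
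$$\gamma(\nabla\Phi(F),\nabla\Phi(F'))\le\|F-F'\|,\tag{1}$$
$$\gamma(\nabla\Phi(F),\nabla\Phi(\kappa F))\le|\log\kappa|.\tag{2}$$

Condition (1) is the stability condition of [19], with $\sigma$ scaled so that the constant is $1$. Condition (2) can always be arranged by giving $\sigma$ a random scale. The next proposition is a form of the duality between stability and strong convexity in [19, Lemma C.3].

**Proposition 3.1.** *Let $\sigma$ be admissible. If a random point with law $Q$ minimizes $F-\sigma$ up to expected error $\epsilon$, then $\gamma(Q,\nabla\Phi(F))^2\le2\epsilon$. Moreover,*
$$\gamma(\nabla\Phi(F),\nabla\Phi(F'))^2\le\langle\nabla\Phi(F)-\nabla\Phi(F'),\,F'-F\rangle.\tag{3}$$

We use two perturbations. Below, $U$ and all the $\xi$'s are independent and uniform on $[0,1]$.

**Proposition 3.2.** *Let $\mathcal X\subseteq[0,1]^d$ be compact.*

*(a) For $\rho(x,x')=\|x-x'\|_1/d$, the linear perturbation $\sigma(x)=4e^U\sum_{l=1}^d\xi_lx_l$ is $4d$-admissible.*

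*(b) For $\rho(x,x')=\|x-x'\|_\infty^{1/2}$, the perturbation*
$$\sigma(x)=500\,d\,e^U\sum_{l=1}^d\sum_{k\ge0}2^{-k/2}\big(\xi_{lk}\cos(2^kx_l)+\xi'_{lk}\sin(2^kx_l)\big)$$
*is $6000d^2$-admissible.*

Part (a) is essentially the stability bound of [18], for which we give a short proof. Part (b) is what removes the need for smoothness.

## 4 Online Learning with Random Optimism

Let $\tau\ge4$ be a Pareto variable with $\Pr(\tau>s)=16/s^2$ for $s\ge4$. Its mean is $8$. The algorithm keeps two scales: $A_t$ divides the past losses, and $B_t$ divides the guess.

> **Algorithm 1: FTPL with random optimism**
>
> **Input:** a $W$-admissible perturbation and sample sizes $m_t$. Set $A_1=B_1=1$.
>
> For $t=1,2,\dots$:
>
> 1. Let $\theta_t=f_{1:t-1}/A_t$. For $a=1,\dots,m_t$ in parallel, draw fresh independent $\sigma,\tau$ and compute $x_{t,a}=x(\theta_t+\tau f_{t-1}/B_t,\ \sigma)$.
> 2. Play the empirical distribution $P_t$ of these points and observe $f_t$.
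> 3. Draw one more pair $\sigma,\tau$, put $b=\tau/B_t$, and compute
> $$u=x(\theta_t+bf_{t-1},\sigma),\qquad u'=x(\theta_t+bf_t,\sigma),$$
> $$v=x(\theta_t+f_t/A_t,\sigma),\qquad v'=x(\theta_t+bf_t/2,\sigma).$$
> 4. With $h_t=f_t-f_{t-1}$, let $\hat e_t=h_t(u)-h_t(u')$ and $\hat c_t=f_t(v)-f_t(v')$.
> 5. Set $B_{t+1}=B_t+\hat e_t/W$ and $A_{t+1}=A_t+(\hat e_t+\hat c_t/2)/W$.

The *error* $\hat e_t$ measures the cost of guessing $f_{t-1}$ in place of $f_t$. The *credit* $\hat c_t$ measures what an exaggerated correct guess gains over the leader $v$, which already knows $f_t$. Each point $x_{t,a}$ has conditional law
$$P_t^\infty=\mathbb E_\tau\nabla\Phi(\theta_t+\tau f_{t-1}/B_t).$$

**Theorem 4.1.** *Suppose $\|f_t\|\le1$ for all $t$. Each $f_t$ may depend on everything that precedes step 3 of round $t$. Let $V=\mathbb E\sum_{t\le T}\|f_t-f_{t-1}\|^2$. Then Algorithm 1 satisfies*
$$\mathbb E\max_{0\le S\le T}\Big[\sum_{t\le S}f_t(P_t^\infty)-\min_xf_{1:S}(x)\Big]\le3\sqrt{W^2+24WV},\tag{4}$$
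$$\mathbb E\sum_{t\le T}\gamma(P_t^\infty,P_{t+1}^\infty)^2\le630W+48W\log(1+24V/W).\tag{5}$$

If $f_t$ is chosen without seeing the samples of round $t$, then $P_t$ and $P_t^\infty$ have the same expected loss. Since $V\le4T$, the expected regret is then always $O(W+\sqrt{WT})$.

Bound (4) is comparable to what a well-tuned OFTPL gives. The new statement is (5), and it has a simple informal explanation. Fix $B_t=1$ and let $q_t$ be the curvature of the FTPL potential in the direction $f_t$. Adding $f_t$ to the history moves the learner by squared distance at most about $q_t/A_t^2$. The exaggerated guess earns about $q_t$, which pays for a scale $A_t$ growing like $q_{1:t}$. The series $\sum_tq_t/(1+q_{1:t})^2$ converges. An ordinary guess would earn only $q_t/A_t$ and pay for $A_t\approx\sqrt{q_{1:t}}$, and the series would then diverge logarithmically.

For nonconvex FTPL the curvature can change abruptly, so the curvature that causes movement need not be the one that earns credit. The random weight $\tau$ makes the two comparable (Lemma B.3).

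**Remark 4.1 (Inexact oracles).** All our upper bounds remain true, with larger universal constants, if the calls in round $t$ have additive error at most $t^{-6}$ and $\hat e_t,\hat c_t$ are replaced by their positive parts. In particular, the series in Proposition 3.2(b) can be cut off at $k=O(\log(2dt))$. See Appendix B.4.

## 5 General-Sum Games

There are $n\ge2$ players. Player $i$ has a compact action set $\mathcal X_i\subseteq[0,1]^d$ and a continuous loss $\ell_i:[0,1]^{nd}\to\mathbb R$. No convexity is assumed of either. In round $t$ player $i$ plays $P_t^i$ and observes only the function $\ell_i(\cdot,P_t^{-i})$, where $P_t^{-i}$ is the product of the other players' distributions. The players use independent randomness. Define
$$\mathrm{Reg}_T^i=\sum_{t\le T}\ell_i(P_t^i,P_t^{-i})-\min_{x\in\mathcal X_i}\sum_{t\le T}\ell_i(x,P_t^{-i}),\qquad s_T=\sum_{t\le T}\frac1{m_t}.$$

Our first result uses the oracle and the regularity assumptions of [19, Theorem 5.2]. Here $\nabla_i$ is the gradient in player $i$'s own action.

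**Theorem 5.1 (Smooth games).** *Suppose that for all $i$ and all $x,x'\in[0,1]^{nd}$,*
$$\|\nabla_i\ell_i(x)\|_\infty\le G,\qquad\|\nabla_i\ell_i(x)-\nabla_i\ell_i(x')\|_\infty\le L\sum_j\|x_j-x_j'\|_1 .$$
*Let every player run Algorithm 1 on its losses divided by $dG$, with the linear perturbation of Proposition 3.2(a). Then for all $i$ and $T$,*
$$\mathbb E\max_{0\le S\le T}\mathrm{Reg}_S^i=O\Big(d^2(G+dL)\big(n\sqrt{\log(2+ndL/G)}+\sqrt{s_T}\big)\Big).$$

This includes every finite game with at most $2^d$ actions per player and losses in $[0,1]$. Encode the actions in $\{0,1\}^d$ and take multilinear extensions, which have $G=1$ and $L=2$.

The second result needs no derivatives. It covers, for example, Lipschitz losses of ReLU networks with bounded weights and inputs.

**Theorem 5.2 (Lipschitz games).** *Suppose that $|\ell_i(x)-\ell_i(x')|\le G\sum_j\|x_j-x_j'\|_\infty$ for all $i,x,x'$. Let every player run Algorithm 1 on its losses divided by $G$, with the perturbation of Proposition 3.2(b). Then for all $i$ and $T$,*
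$$\mathbb E\max_{0\le S\le T}\mathrm{Reg}_S^i=O\Big(G\big(d^2n\sqrt{\log n}+d^{3/2}\sqrt{s_T}\big)\Big).$$

For a known horizon, $m_t=T$ gives $s_T=1$. For an unknown horizon, $m_t=\lceil t\log^2(t+1)\rceil$ gives $\sup_Ts_T=O(1)$. By monotone convergence the bounds then apply to $\mathbb E\sup_{T\ge0}\mathrm{Reg}_T^i$, so every regret is almost surely bounded above for all time.

Consequently, the average of the joint distributions $\prod_iP_t^i$ is a coarse correlated equilibrium with expected error $\epsilon$ after $O(1/\epsilon)$ rounds and $O(1/\epsilon^2)$ oracle calls, up to factors polynomial in $n,d,G,L$. In a two-player zero-sum game its marginals form an approximate Nash equilibrium.

**Remark 5.1 (Many players).** The product $P_t^{-i}$ can have $m_t^{n-1}$ atoms. One can instead match the $a$-th samples of all players, and use the uniform distribution on the resulting $m_t$ profiles for both feedback and regret. Both theorems hold for this protocol too. Every oracle input then has polynomial size.

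With $m_t=m$, our bounds have order $1+\sqrt{T/m}$. The following support argument, in the spirit of Althöfer [2], shows that the second term is necessary.

**Proposition 5.3.** *Let $d\ge1+\log_2(2mT)$. There is a two-player zero-sum game satisfying the assumptions of Theorem 5.1 with $G=2$ and $L=4$ that has the following property. If the second player's mixed strategies over $T$ rounds use at most $mT$ distinct actions, then some player has regret at least $\sqrt{T/(8m)}$.*

The dimension here is only logarithmic in $mT$. So, for players who mix over oracle answers, no bound polynomial in $d$ can improve on $\sqrt{T/m}$ by a power of $T$ when $m\le T$.

## 6 Conclusion

A perturbed best response oracle is enough for constant individual regret in general-sum nonconvex games. Linear perturbations suffice for smooth games, and coordinatewise perturbations suffice for Lipschitz games. Both results come from one learner whose squared movement is logarithmic in the variation of its losses. We do not know the optimal dependence on $n$ and $d$, or whether linear perturbations can give constant regret without smoothness.

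## A Stable Perturbations

### A.1 Proof of Proposition 3.1

Subtracting a constant from $\sigma$ changes no minimizer, so assume $\max\sigma=0$. Then $\Phi(F)=\mathbb E\min(F-\sigma)$ is finite. For $h\in\mathcal F$, the function $s\mapsto\Phi(F+sh)$ is concave with supergradient $\langle\nabla\Phi(F+sh),h\rangle$. By (1), for $s\ge0$ this supergradient is at least $\langle\nabla\Phi(F),h\rangle-s\|h\|^2$. Integrating over $[0,1]$ gives
$$\Phi(F+h)\ge\Phi(F)+\langle\nabla\Phi(F),h\rangle-\tfrac12\|h\|^2 .$$
Evaluating $F+h-\sigma$ at the approximate minimizer gives $\Phi(F+h)\le\Phi(F)+\epsilon+\langle Q,h\rangle$. Hence
$$\langle\nabla\Phi(F)-Q,h\rangle-\tfrac12\|h\|^2\le\epsilon .$$
The supremum of the left side over $h$ is $\frac12\gamma(Q,\nabla\Phi(F))^2$, which proves the first claim.

Now view $x(F',\sigma)$ as an approximate minimizer of $F-\sigma$, and $x(F,\sigma)$ as one of $F'-\sigma$. The two expected errors add up to the right side of (3). Averaging the two resulting bounds proves (3). ∎

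### A.2 Proof of Proposition 3.2

We use a continuous form of the isolation argument of [15].

**Lemma A.1.** *Let $\sigma=a\xi\varphi+\sigma'$, where $a>0$, the function $\varphi$ is continuous, and $\xi$ is uniform on $[0,1]$ and independent of $\sigma'$. Put $J=F-\sigma$, and for $r>0$ let*
$$D_\varphi(r)=2\min J-\min(J+r\varphi)-\min(J-r\varphi).$$
*Then $D_\varphi(r)\ge0$ and $\mathbb ED_\varphi(r)\le r^2\operatorname{osc}\varphi/a$. If $x$ minimizes $J$, then for every $x'$,*
$$D_\varphi(r)\ge r|\varphi(x)-\varphi(x')|-(J(x')-J(x)).\tag{6}$$

*Proof.* For (6), evaluate one of $J\pm r\varphi$ at $x$ and the other at $x'$, in the better of the two orders. Taking $x'=x$ gives nonnegativity.

Condition on $\sigma'$. The function $q(s)=\max(s\varphi+\sigma'-F)$ is convex with slopes in $[\min\varphi,\max\varphi]$. Its second derivative is therefore a measure of mass at most $\operatorname{osc}\varphi$. At $s=a\xi$ we have
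$$D_\varphi(r)=q(s+r)+q(s-r)-2q(s)=\int(r-|w-s|)_+\,q''(dw).$$
The integral of this expression over $s\in\mathbb R$ is at most $r^2\operatorname{osc}\varphi$, and the density of $a\xi$ is at most $1/a$. ∎

We first analyze both perturbations without the factor $e^U$.

**Uniqueness.** By (6), the oscillation of a feature $\varphi$ over the set of minimizers is at most $D_\varphi(r)/r$. The expectation of this bound tends to $0$ with $r$, so the oscillation vanishes almost surely. The features $x_l$ separate points, and so do the features $\sin x_l$. The minimizer is therefore almost surely unique.

Next let $\delta=\|F-F'\|$, which we may assume positive, and let $x=x(F,\sigma)$ and $x'=x(F',\sigma)$. Optimality of $x'$ gives $J(x')-J(x)\le\delta\rho(x,x')$. For (1) it suffices to show that $\mathbb E\rho(x,x')\le\delta$.

**Stability in (a).** Average (6) over the $d$ coordinate features, with $r=2\delta$. This gives
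$$\delta\rho(x,x')\le\frac1d\sum_lD_{x_l}(2\delta).$$
The right side has expectation at most $(2\delta)^2/4=\delta^2$, as required.

**Stability in (b).** Let $E_k$ be the event $2^{-k-1}<\|x-x'\|_\infty\le2^{-k}$, and put $\epsilon_k=\delta2^{-k/2}$. On $E_k$ there is an $l$ for which the angles $2^kx_l$ and $2^kx'_l$ differ by an amount in $(1/2,1]$. Their sines or their cosines then differ by at least $\sqrt2\sin(1/4)>1/3$. By (6), one of the $2d$ features of level $k$ satisfies $D_\varphi(6\epsilon_k)\ge\epsilon_k$. Markov's inequality gives
$$\Pr(E_k)\le2d\cdot\frac{2(6\epsilon_k)^2}{500d\,2^{-k/2}\,\epsilon_k}=0.288\,\delta .$$
Since $\sum_{k\ge0}2^{-k/2}<3.42$, we get $\mathbb E\rho(x,x')\le\sum_k2^{-k/2}\Pr(E_k)\le\delta$.

**The random scale.** Multiplying $\sigma$ by $e^U$ replaces $\nabla\Phi(F)$ by $\mathbb E_U\nabla\Phi(e^{-U}F)$. This preserves uniqueness and (1). Replacing $F$ by $\kappa F$ amounts to shifting $U$ by $\log\kappa$. The shift changes the law of $U$ by at most $|\log\kappa|$ in total variation, which proves (2).

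Finally, $\mathbb Ee^U<1.72$. So $\mathbb E\operatorname{osc}\sigma\le1.72\cdot2d\le4d$ in (a), and $\mathbb E\operatorname{osc}\sigma\le1.72\cdot500d\cdot2d\cdot3.42\le6000d^2$ in (b). ∎

## B Online Nonconvex Learning

### B.1 Notation

Write $\Delta A_t=A_{t+1}-A_t$ and $\Delta B_t=B_{t+1}-B_t$. Let $e_t$ and $c_t$ be the expectations of $\hat e_t$ and $\hat c_t$ over the pair drawn in step 3, conditional on everything before it.

If $x$ minimizes $J$ and $x'$ minimizes $J+sh$ with $s>0$, then adding the two optimality inequalities gives
$$h(x')\le h(x).\tag{7}$$
Thus $\hat e_t\in[0,2]$. If $A_t\ge B_t$, then $b/2>1/A_t$, so also $\hat c_t\in[0,1]$. Since $W\ge3$, induction gives
$$1\le B_t\le A_t,\qquad0\le\Delta B_t\le\Delta A_t\le1.\tag{8}$$
Finally, (1) and $\mathbb E\tau=8$ give
$$e_t=\mathbb E_b\big\langle\nabla\Phi(\theta_t+bf_{t-1})-\nabla\Phi(\theta_t+bf_t),\,h_t\big\rangle\le\frac{8\|h_t\|^2}{B_t}.\tag{9}$$

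### B.2 Intermediate Results

The three lemmas below hold for every realization of the history. The first is the be-the-leader inequality of [13].

**Lemma B.1.** *For every $S$, $\ \sum_{t\le S}\langle\nabla\Phi(f_{1:t}/A_t),f_t\rangle\le\min f_{1:S}+WA_{S+1}$.*

*Proof.* Fix the sequences $(f_t)$ and $(A_t)$, and take an independent $\sigma$ normalized so that $\max\sigma=0$. Let $y_t$ minimize $f_{1:t}-A_t\sigma$, let $M_t$ be the minimum value, and put $M_0=0$. Since $-\sigma\ge0$ and $A_t$ is nondecreasing, $M_t\ge f_t(y_t)+M_{t-1}$. Hence
$$\sum_{t\le S}f_t(y_t)\le M_S\le\min f_{1:S}+A_{S+1}\operatorname{osc}\sigma .$$
Now average over $\sigma$. ∎

**Lemma B.2 (One round of loss).** *$f_t(P_t^\infty)\le\langle\nabla\Phi(f_{1:t}/A_t),f_t\rangle-c_t+2e_t$.*

*Proof.* Use the points of step 3 and put $J=\theta_t-\sigma$. Optimality of $u$, and then of $u'$, gives
$$J(u)+bf_t(u)\le J(u')+bf_t(u')+b\hat e_t\le J(v')+bf_t(v')+b\hat e_t .$$
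Optimality of $v'$ gives $J(v')+\frac b2f_t(v')\le J(u)+\frac b2f_t(u)$. Add the two inequalities and divide by $b/2$:
$$f_t(u)\le f_t(v')+2\hat e_t=f_t(v)-\hat c_t+2\hat e_t .$$
The conditional laws of $u$ and $v$ are $P_t^\infty$ and $\nabla\Phi(f_{1:t}/A_t)$, so taking expectations finishes the proof. ∎

**Lemma B.3 (One round of movement).**
$$\frac13\gamma(P_t^\infty,P_{t+1}^\infty)^2\le\frac{8e_t}{B_t}+\frac{4B_tc_t}{A_t^2}+\Big(\frac{9\Delta A_t}{A_t}+\frac{8\Delta B_t}{B_t}\Big)^2 .$$

*Proof.* Put $\eta=1/A_t$ and $\beta=1/B_t$, so that $\eta\le\beta$ and $b=\beta\tau$. We pass from $P_t^\infty$ to $P_{t+1}^\infty$ through
$$H=\mathbb E_b\nabla\Phi(\theta_t+bf_t),\qquad H'=\mathbb E_b\nabla\Phi(\theta_t+(b+\eta)f_t).$$
It suffices to bound the squares of the three steps by the three terms in the statement.

*Changing the guess.* Let $e(b)$ be the inner product in (9), so that $\mathbb E_be(b)=e_t$. By convexity of $\gamma$, inequality (3) and Cauchy–Schwarz,
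$$\gamma(P_t^\infty,H)\le\mathbb E_b\sqrt{b\,e(b)}\le\sqrt{8\beta e_t}.$$

*Adding the new loss.* Let $\psi(s)=\langle\nabla\Phi(\theta_t+sf_t),f_t\rangle$. This function is Lipschitz by (1) and nonincreasing by (7). By (3), Jensen's inequality and Fubini's theorem,
$$\gamma(H,H')^2\le\eta\,\mathbb E_b[\psi(b)-\psi(b+\eta)]=\eta\int_{4\beta}^\infty|\psi'(s)|\Pr(s-\eta<b<s)\,ds .$$
On the other hand,
$$c_t=\mathbb E_b[\psi(\eta)-\psi(b/2)]=\int_\eta^\infty|\psi'(s)|\Pr(b>2s)\,ds .$$
We compare the integrands at a point $s\ge4\beta$. The density of $b$ at $w$ is $32\beta^2/w^3$ if $w\ge4\beta$, and zero otherwise. For $w\in(s-\eta,s)$ we have $w\ge3s/4$, so the density is at most $8\beta/w^2\le16\beta/s^2$. Also $\Pr(b>2s)=4\beta^2/s^2$. Therefore
$$\Pr(s-\eta<b<s)\le\frac{4\eta}{\beta}\Pr(b>2s),$$
and hence $\gamma(H,H')^2\le4\eta^2c_t/\beta$.

*Changing the scales.* We have
$$H'=\mathbb E_\tau\nabla\Phi\Big(\frac{f_{1:t}}{A_t}+\frac{\tau f_t}{B_t}\Big),\qquad P_{t+1}^\infty=\mathbb E_\tau\nabla\Phi\Big(\frac{f_{1:t}}{A_{t+1}}+\frac{\tau f_t}{B_{t+1}}\Big).$$
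Multiply the first argument by $\kappa=A_t/A_{t+1}$ using (2), and then correct the coefficient of $f_t$ using (1). Since $\|f_t\|\le1$ and $B_t\ge1$,
$$\gamma(H',P_{t+1}^\infty)\le\log\frac1\kappa+8\Big|\frac\kappa{B_t}-\frac1{B_{t+1}}\Big|\le\frac{9\Delta A_t}{A_t}+\frac{8\Delta B_t}{B_t}.\qquad∎$$

### B.3 Proof of Theorem 4.1

Write $B=B_{T+1}$. Unmarked sums run over $t\le T$.

**Bounding $B$.** By (8), $B_{t+1}^2-B_t^2\le3B_t\hat e_t/W$. Taking expectations and using (9) gives
$$\mathbb EB^2\le1+24V/W.\tag{10}$$

**Bounding the regret.** By Lemmas B.1 and B.2 and the update of $A_t$, the regret of $(P_t^\infty)$ at any time $S\le T$ is at most
$$W+\sum_{t\le T}(\hat e_t+2e_t)+\frac12\sum_{t\le S}(\hat c_t-2c_t).$$
The first sum has expectation $3W(\mathbb EB-1)$.

For the second, recall that $\hat c_t\in[0,1]$. The conditional expectation of $\exp(\hat c_t)$ is therefore at most $1+2c_t\le\exp(2c_t)$. So $\exp\sum_{t\le S}(\hat c_t-2c_t)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the maximum of the second sum over $S$ exceeds $z$ with probability at most $e^{-z}$. Its expectation is thus at most $1$.

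The left side of (4) is therefore at most $3W\,\mathbb EB$. Together with (10), this proves (4).

**Bounding the movement.** Sum Lemma B.3 over $t$ and take expectations. Since $A_t$ and $B_t$ are known before step 3, we may replace $e_t,c_t$ by $\hat e_t,\hat c_t$. We bound the three resulting sums pathwise, using (8).

First, $z\le2\log(1+z)$ on $[0,1]$, so
$$\sum_t\frac{\hat e_t}{B_t}=W\sum_t\frac{\Delta B_t}{B_t}\le2W\log B .$$

Second, $\hat c_t\le2W\Delta A_t$ and $\Delta A_t/A_t^2\le2(1/A_t-1/A_{t+1})$. Summation by parts and $A_{t+1}\ge B_{t+1}$ give
$$\sum_t\frac{B_t\hat c_t}{A_t^2}\le4W\sum_tB_t\Big(\frac1{A_t}-\frac1{A_{t+1}}\Big)\le4W\Big(1+\sum_t\frac{\Delta B_t}{A_{t+1}}\Big)\le4W(1+\log B).$$

Third, $\sum_t(\Delta A_t/A_t)^2\le\sum_t\Delta A_t/A_t^2\le2$, and the same holds for $B_t$. The last terms of Lemma B.3 therefore sum to at most $2(81\cdot2+64\cdot2)=580$.

Altogether, the left side of (5) is at most $48W+96W\,\mathbb E\log B+1740$. Jensen's inequality, (10) and $W\ge3$ now give (5). ∎

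### B.4 Inexact Oracles

Suppose each answer in round $t$ is a measurable function of the query and has error at most $\epsilon_t=t^{-6}$. Continue to define $P_t^\infty,e_t,c_t$ through exact minimizers, at the current values of $A_t,B_t$. Taking positive parts preserves (8). Hence (9) and Lemmas B.1–B.3 still hold.

By Proposition 3.1, the law of each answer is within $\sqrt{2\epsilon_t}$ of the exact law in $\gamma$. This biases $\hat e_t$ and $\hat c_t$ by at most $4\sqrt{2\epsilon_t}$. Inequality (7) now holds up to an additive $2\epsilon_t/s$, and we apply it with $s\ge1/B_t\ge1/t$. So taking positive parts changes each estimate by at most $2t\epsilon_t$. The total bias is at most $8t^{-3}$.

Appendix B.3 uses unbiasedness only with weights $1$, $B_t$, $1/B_t$ and $B_t/A_t^2$, all of which are at most $t$. The accumulated errors are therefore $O(\sum_tt^{-2})=O(1)$. Finally, the actual conditional mean of $P_t$ is within $\sqrt2\,t^{-3}$ of $P_t^\infty$. So (4) and (5) hold for the actual means, up to universal constants. Appendix C uses only these two bounds and the conditional independence of the samples.

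## C General-Sum Games

### C.1 General Result

**Theorem C.1.** *Let each player's action space have a $W$-admissible perturbation. Suppose the continuous losses satisfy the following for every $i$, where $y$ ranges over profiles of the opponents of $i$.*

1. *$\|\ell_i(\cdot,y)\|\le1$.*
2. *If $y,y'$ differ only in the action of player $j$, then $\|\ell_i(\cdot,y)-\ell_i(\cdot,y')\|\le\lambda\rho(y_j,y'_j)$.*
3. *If $y^1,\dots,y^m$ are independent with any common law $Q$, then $\mathbb E\big\|\frac1m\sum_a\ell_i(\cdot,y^a)-\ell_i(\cdot,Q)\big\|^2\le\nu^2/m$.*

*If all players run Algorithm 1, then*
$$\mathbb E\max_{0\le S\le T}\mathrm{Reg}_S^i=O\Big(W\big(1+n\lambda\sqrt{\log(2+n\lambda)}\big)+(1+\nu\sqrt W)\sqrt{s_T}\Big).$$

*Proof.* Let $f_t^i=\ell_i(\cdot,P_t^{-i})$. Let $\bar f_t^i$ be the same function with each $P_t^j$ replaced by its conditional mean $P_t^{j,\infty}$.

**Sampling error.** Shift each opponent's list of $m_t$ samples cyclically, and match the lists by position. For each choice of shifts, the resulting $m_t$ profiles are conditionally independent with law $\prod_{j\ne i}P_t^{j,\infty}$. Averaging their empirical distribution over all choices of shifts gives $P_t^{-i}$. Assumption 3 and convexity of $\|\cdot\|^2$ therefore give
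$$\mathbb E\|f_t^i-\bar f_t^i\|^2\le\nu^2/m_t .$$

**From movement to variation.** Fix $x,x'\in\mathcal X_i$. By assumption 2, the function $\ell_i(x,y)-\ell_i(x',y)$ is $\lambda\rho(x,x')$-Lipschitz in each $y_j$. Changing the opponents' distributions one at a time gives
$$\|\bar f_t^i-\bar f_{t-1}^i\|\le\lambda\sum_{j\ne i}\gamma(P_t^{j,\infty},P_{t-1}^{j,\infty}).$$
Let $V_i=\mathbb E\sum_{t\le T}\|f_t^i-f_{t-1}^i\|^2$. The last two displays and Cauchy–Schwarz yield
$$V_i\le1+6\nu^2s_T+3\lambda^2n\sum_j\mathbb E\sum_{t<T}\gamma(P_t^{j,\infty},P_{t+1}^{j,\infty})^2 .$$

**Bounding the variation.** Put $z=\max_iV_i/W$, which is finite. Applying (5) to every player gives
$$z\le1+6\nu^2s_T/W+K\log(2+z),\qquad K=O(n^2\lambda^2).$$
Concavity of the logarithm gives $K\log(2+z)\le K\log(2+2K)+z/2$. Hence
$$z\le2+12\nu^2s_T/W+2K\log(2+2K).$$

**Bounding the regret.** By (4), the expected maximal regret of $(P_t^{i,\infty})$ against the losses $(f_t^i)$ is at most $3W\sqrt{1+24z}$. The true regret differs from this regret by $\sum_t\langle P_t^i-P_t^{i,\infty},f_t^i\rangle$. Given the past and the opponents' current samples, the $t$-th term is an average of $m_t$ independent centered variables bounded by $1$. By Doob's inequality, the expected maximum of this martingale is at most $2\sqrt{s_T}$. Adding the two bounds proves the theorem. ∎

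The proof also covers the protocol of Remark 5.1. There, assumption 3 applies directly, without shifts. The martingale term becomes
$$\frac1{m_t}\sum_a\big[\ell_i(x_{t,a}^i,x_{t,a}^{-i})-\ell_i(P_t^{i,\infty},x_{t,a}^{-i})\big],$$
which is again an average of conditionally independent centered variables bounded by $1$.

### C.2 A Sampling Bound

We verify assumption 3 by a standard chaining argument.

**Lemma C.2.** *Let $1\le p\le d$. Let $\bar Z$ be the average of $m$ independent centered random functions $[0,1]^d\to\mathbb R^p$, each $\Lambda$-Lipschitz for the $\ell_\infty$ norms. Then*
$$\mathbb E\sup_{x\ne x'}\frac{\|\bar Z(x)-\bar Z(x')\|_\infty^2}{\|x-x'\|_\infty}=O\Big(\frac{d\Lambda^2}m\Big).$$

*Proof.* Let $M_k$ be the maximum of $\|\bar Z(x)-\bar Z(x')\|_\infty$ over pairs in the grid $2^{-k}\mathbb Z^d\cap[0,1]^d$ with $\|x-x'\|_\infty\le2^{-k}$. There are at most $(3(2^k+1))^d$ such pairs. Hoeffding's inequality and a union bound over pairs and coordinates give
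$$(\mathbb EM_k^2)^{1/2}=O\big(\Lambda2^{-k}\sqrt{d(k+1)/m}\big).$$
Suppose $2^{-k-1}<\|x-x'\|_\infty\le2^{-k}$. Rounding both points down to the grids of levels $k,k+1,\dots$ shows that $\|\bar Z(x)-\bar Z(x')\|_\infty\le2\sum_{j\ge k}M_j$. The square root of the supremum in the lemma is therefore at most $2\sqrt2\sum_{j\ge0}2^{j/2}M_j$. Minkowski's inequality finishes the proof. ∎

### C.3 Proof of Theorem 5.1

Take $\rho(x,x')=\|x-x'\|_1/d$ and $W=4d$. Every differentiable $g$ satisfies $\|g\|\le d\sup_{[0,1]^d}\|\nabla g\|_\infty$. So the losses $\ell_i/(dG)$ satisfy assumptions 1 and 2 of Theorem C.1 with $\lambda=dL/G$.

For assumption 3, consider the centered functions
$$Z_a=\big(\nabla_i\ell_i(\cdot,y^a)-\nabla_i\ell_i(\cdot,Q)\big)/G .$$
They are $2\lambda$-Lipschitz for the $\ell_\infty$ norms, and $\mathbb E\|\bar Z(0)\|_\infty^2\le d/m$. Lemma C.2 gives $\mathbb E\sup_x\|\bar Z(x)\|_\infty^2=O(d(1+\lambda)^2/m)$. Thus $\nu=O(\sqrt d\,(1+\lambda))$. Apply Theorem C.1 and multiply by $dG$. ∎

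### C.4 Proof of Theorem 5.2

Take $\rho(x,x')=\|x-x'\|_\infty^{1/2}$ and $W=6000d^2$, and divide the losses by $G$. Assumption 1 holds because $\|x-x'\|_\infty\le\rho(x,x')$.

Let $y,y'$ differ only for player $j$. Pairing the four terms below in both possible ways gives
$$\begin{aligned}|\ell_i(x,y)-\ell_i(x',y)-\ell_i(x,y')+\ell_i(x',y')|&\le2\min\{\|x-x'\|_\infty,\|y_j-y_j'\|_\infty\}\\&\le2\rho(x,x')\rho(y_j,y_j').\end{aligned}$$
So assumption 2 holds with $\lambda=2$. This step is the reason for using the square-root metric. Lemma C.2, with $p=1$ and $\Lambda=2$, gives assumption 3 with $\nu=O(\sqrt d)$. Apply Theorem C.1 and multiply by $G$. ∎

### C.5 Proof of Proposition 5.3

Let $k=d-1$ and $N=2^k\ge2mT$. Take
$$\mathcal X_1=\{0,1\}\times(\{0,1\}^k\setminus\{0\}),\qquad\mathcal X_2=\{0\}\times\{0,1\}^k,$$
$$\ell_1(x,y)=-\ell_2(x,y)=(1-2x_0)\prod_{l=1}^k(1-2x_ly_l).$$
On the unit cube, the first partial derivatives are bounded by $2$ and the second by $4$.

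Let $\bar P,\bar Q$ be the time averages of the two players' strategies. Then
$$\frac{\mathrm{Reg}_T^1+\mathrm{Reg}_T^2}T=\max_y\ell_1(\bar P,y)-\min_x\ell_1(x,\bar Q).$$
The maximum is nonnegative, because $\ell_1(x,\cdot)$ has mean zero on $\mathcal X_2$ for each $x\in\mathcal X_1$. By the choice of the sign bit $x_0$,
$$-\min_x\ell_1(x,\bar Q)=\max_{w\ne0}|\hat Q(w)|,\qquad\hat Q(w)=\mathbb E_{y\sim\bar Q}(-1)^{\sum_lw_ly_l},$$
where $w$ ranges over $\{0,1\}^k$. Since $\bar Q$ has at most $mT$ atoms, Parseval's identity gives
$$\sum_{w\ne0}\hat Q(w)^2=N\sum_y\bar Q(y)^2-1\ge\frac N{mT}-1\ge\frac N{2mT}.$$
Hence $|\hat Q(w)|\ge(2mT)^{-1/2}$ for some $w\ne0$. The two regrets add up to at least $\sqrt{T/(2m)}$, so one of them is at least $\sqrt{T/(8m)}$. ∎
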